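# Attractive Priors Are Hard: Multi-class Log-supermodular Inference without Unary Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-class log-supermodular models of Zhang (2015) combine unary terms with a prior that encourages pixels to share labels. We ask whether inference is hard for the prior alone. Its MAP problem is trivial and its Lovász relaxation is tight. Nevertheless, we show that an explicit third-moment condition on a single potential makes the log-partition function NP-hard to approximate within $\epsilon N$ on $N$ pixels, even at bounded degree. Unless P = NP, one also cannot tell whether two pixels are almost independent or almost always equal.

For any number of labels $L\ge3$, every nondecreasing, nonlinear concave cardinality function meets the condition at some superpixel size. For the diversity prior with three labels, size five suffices. The proof builds repulsion out of attractive potentials by running belief propagation at a critical point.

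## 1 Introduction

Consistency priors express the belief that related variables tend to take the same value. For binary variables, log-supermodularity makes this belief precise and supports efficient variational inference (Djolonga & Krause, 2014). Zhang (2015) extends the approach to $L$ labels, with priors that apply the same submodular function to each label class. Once unary terms are added, these models contain multiway cut and are NP-hard (Dahlhaus et al., 1994). That hardness comes from conflicting data. It says nothing about normalizing the prior, as likelihood-based learning requires, or about propagating one observed label.

Three lines of work bear on this question. The first allows arbitrary unary terms, under which the ferromagnetic Potts partition function is NP-hard to approximate for $L\ge3$ (Goldberg & Jerrum, 2007).

The second studies ferromagnets without unary terms. Goldberg & Jerrum (2012) prove #BIS-hardness for the Potts model and its many-body version, and Galanis et al. (2016) obtain it at bounded degree. Here #BIS is the problem of counting independent sets in bipartite graphs, whose approximation is not known to be NP-hard. To our knowledge, this was the strongest hardness available for label-symmetric log-supermodular priors.

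The third starts from repulsive edges. A recent preprint (arXiv:2612.22636) proves NP-hardness for colorings and antiferromagnetic Potts models on bipartite graphs. Summing out one side gives label-symmetric factors that favor constant labelings. These factors are sums over labels, whereas the factors of a log-supermodular prior are products over labels.

In this paper, we prove that the prior alone is NP-hard. As an example, Zhang (2015, §3.2) illustrates consistency with nine pixels, three labels and the energy $\sum_l\sqrt{n_l}$, where $n_l$ counts the pixels with label $l$. This very potential is covered by our result. The experiments of the same thesis use the mirrored energy $\sum_l(n-n_l)^\alpha$, which equals $\sum_l n_l^\alpha$ when there are two labels. For every $L$, the mirrored energy is a many-body Potts model and never produces the repulsion that we exploit.

**Contributions.**

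- A third-moment condition on a potential, verified for all nondecreasing, nonlinear concave cardinality functions at a suitable order.
- A proof that the condition breaks the second Griffiths inequality, and that it lets the prior realize any distribution on the set of pixels copying a reference pixel.
- NP-hardness of approximating the partition function within an exponential factor, and of approximating pairwise marginals with the widest possible gap.

## 2 Preliminaries: log-supermodularity

A set function $F$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. When $F(\emptyset)=0$, its Lovász extension $f$ is convex and positively homogeneous, and $f(\mathbf 1_A)=F(A)$.

A distribution proportional to $e^{-F}$ is called log-supermodular. The FKG inequality says that increasing functions have nonnegative covariance under such a distribution (Fortuin et al., 1971).

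We write $\mathcal L=\{1,\dots,L\}$ for the labels and assume $L\ge3$ throughout. For $z\in\mathbb R^L$, a bar denotes the average over labels, as in $\overline{z^2}=\frac1L\sum_l z_l^2$.

## 3 Label-symmetric priors

### 3.1 Approach

Fix a submodular function $h$ on subsets of $\{1,\dots,n\}$, with $h(\emptyset)=0$ and $n\ge3$. It defines a potential of order $n$,

$$\psi(x_1,\dots,x_n)=\sum_{l\in\mathcal L}h(\{r:x_r=l\}).\tag{3.1}$$

An *$h$-prior* consists of a set $\mathcal I$ of $N$ pixels and a list of *superpixels*, each an arbitrary $n$-tuple of distinct pixels. Its distribution is

$$P(x)=\frac{W(x)}{Z},\qquad W(x)=\prod_C e^{-\psi(x_C)},\qquad Z=\sum_xW(x).$$

Its *degree* is the largest number of superpixels containing one pixel. The energy is $\sum_lF(\{i:x_i=l\})$ for the submodular function $F(A)=\sum_Ch(\{r:C_r\in A\})$. Thus an $h$-prior is a model of Zhang (2015) with no unary terms.

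By label symmetry, $P(x_j=1\mid x_i=1)=P(x_j=x_i)$. Agreement probabilities are therefore the marginals obtained after observing one pixel.

**Claim 1.** *In every $h$-prior, the constant labelings are MAP configurations and the Lovász relaxation is tight. Moreover, $P(x_i=x_j)\ge1/L$ for all $i,j$.*

*Proof.* A fractional labeling consists of vectors $w^l\ge0$ with $\sum_lw^l=\mathbf 1$. It costs $\sum_lf(w^l)\ge f(\mathbf 1)=F(\mathcal I)$, which is the energy of a constant labeling.

Now condition on the set $S\ni i,j$ of pixels with labels in $\{1,2\}$. The set $A$ of pixels with label 1 has law proportional to $e^{-F(A)-F(S\setminus A)}$. This law is log-supermodular and invariant under complementation. By FKG, the conditional probability of $i,j\in A$ is at least $1/4$, and that of $i\in A,\ j\notin A$ is at most $1/4$. Hence $P(x_i=x_j=1)\ge P(x_i=1,x_j=2)$, and label symmetry finishes the proof. □

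Our condition involves one isolated superpixel. Let $X\in\mathcal L^n$ have law proportional to $e^{-\psi}$, and let $r_1,r_2,r_3$ be distinct positions chosen uniformly at random. With $\xi=(L-1,-1,\dots,-1)\in\mathbb R^L$, define

$$\rho_2=\frac{\mathbb E[\xi_{X_{r_1}}\xi_{X_{r_2}}]}{L-1},\qquad \rho_3=\frac{\mathbb E[\xi_{X_{r_1}}\xi_{X_{r_2}}\xi_{X_{r_3}}]}{(L-1)(L-2)}.$$

We call $h$ *skewed* if

$$\rho_2>0\qquad\text{and}\qquad\rho_2+(n-2)\rho_3<0.\tag{3.2}$$

These moments govern the messages of belief propagation. For $\bar z=0$, put

$$m^r_l(z)=\mathbb E\Big[\prod_{t\ne r}(1+z_{X_t})\,\Big|\,X_r=l\Big],\qquad m_l(z)=\frac1n\sum_rm_l^r(z).$$

**Claim 2.** *We have $\overline{m^r}(z)=1+O(\|z\|^2)$ and, for some constant $c_0$,*

$$m_l(z)=1+(n-1)\rho_2z_l+\binom{n-1}2\rho_3z_l^2+c_0\overline{z^2}+O(\|z\|^3).\tag{3.3}$$

*Proof.* Each $X_t$ is uniform, so $\overline{m^r}=\mathbb E\prod_{t\ne r}(1+z_{X_t})$ has no linear term.

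By label symmetry and $\bar z=0$, there are constants $a,b,b'$ such that

$$\mathbb E[z_{X_{r_2}}\mid X_{r_1}=l]=az_l,\qquad \mathbb E[z_{X_{r_2}}z_{X_{r_3}}\mid X_{r_1}=l]=bz_l^2+b'\overline{z^2}.$$

Set $z=\xi$, multiply by $\xi_l$ and average over $l$. Since $\overline{\xi^2}=L-1$ and $\overline{\xi^3}=(L-1)(L-2)$, we get $a=\rho_2$ and $b=\rho_3$. Expanding the product gives Equation (3.3). □

### 3.2 Examples

We now examine three potentials from Zhang (2015). The first two are skewed for suitable parameters, while the third behaves like the Potts model.

**Consistency and concave cardinality functions.** Let $h(A)=g(|A|)$. The following claim covers $g(k)=\beta k^\alpha$ for every $\beta>0$ and $0<\alpha<1$.

**Claim 3.** *Let $g:\{0,1,2,\dots\}\to\mathbb R$ be concave, nondecreasing and nonlinear, with $g(0)=0$. For every $L\ge3$, there is an order $n$ at which $g(|A|)$ is skewed.*

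*Proof.* The sequence $v(k)=e^{g(k)-g(k+1)}$ is nondecreasing and nonconstant, with values in $(0,1]$. Define

$$G(y)=\sum_{k\ge0}e^{-g(k)}\frac{y^k}{k!},\qquad\phi=G'/G.$$

The function $G$ is entire. For $y>0$, the value $\phi(y)$ is a weighted average of the $v(k)$, so it lies in $(0,1]$. Also, $\phi$ is nonconstant, since $G'=cG$ would force $v\equiv c$.

A bounded convex function on $\mathbb R$ is constant, so $t\mapsto\phi(e^t)$ is not convex. Hence $\phi'(y)+y\phi''(y)<0$ for some $y>0$.

Let $Z_n$ be the partition function of one superpixel of order $n$, and mark its messages and moments by a superscript $(n)$. Grouping labelings by their label counts gives

$$\sum_{n\ge1}\frac{Z_ny^{n-1}}{L(n-1)!}\,m_l^{(n)}(z)=G'(y+yz_l)\prod_{k\ne l}G(y+yz_k).$$

The series converges locally uniformly in complex $z$, so we may compare Taylor coefficients on $\bar z=0$. The right side equals $\phi(y+yz_l)\prod_kG(y+yz_k)$. The last product is $G(y)^L$ plus a multiple of $\overline{z^2}$, up to $O(\|z\|^3)$.

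For $L\ge3$, the forms $z_l^2$ and $\overline{z^2}$ are linearly independent on $\bar z=0$. Add the coefficient of $z_l$ to twice that of $z_l^2$, and divide by $y$. By Claim 2,

$$\sum_{n\ge2}\frac{Z_ny^{n-2}}{L(n-2)!}\Big(\rho_2^{(n)}+(n-2)\rho_3^{(n)}\Big)=G(y)^L\big(\phi'(y)+y\phi''(y)\big),\tag{3.4}$$

where the $\rho_3$ term is absent for $n=2$. Thus the bracket on the left is negative for some $n$. For this $n$, the function $g$ is nonlinear on $\{0,\dots,n\}$, because otherwise $X$ would be uniform and the bracket would vanish.

It remains to check that $\rho_2>0$. We have $\rho_2=L\,[P(X_1=X_2=1)-P(X_1=1,X_2=2)]$. Fix the other $n-2$ labels, with $a$ ones and $b$ twos among them. The weight of $(X_1,X_2)\in\{11,22\}$ minus that of $\{12,21\}$ is a positive multiple of

$$v(a)v(a+1)+v(b)v(b+1)-2v(a)v(b)\ \ge\ v(a)\big(v(a+1)-v(a)\big).$$

This is always nonnegative, and it is positive for some $a\le n-2$. So $\rho_2>0$, which also forces $n\ge3$. □

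In Appendix A.3, we verify directly that $g(k)=\sqrt k$ is skewed for $n=9$ and $L=3$.

**Diversity and group coverage.** With one group per label, the coverage function charges $\beta$ for each label used in a superpixel. This is the case $g(k)=\beta\min(k,1)$.

**Claim 4.** *The diversity potential of order $L+2$ is skewed for all sufficiently small $\beta>0$. For $L=3$, the potential of order five is skewed whenever $0<\beta<\log2$.*

*Proof.* As above, $\rho_2>0$. With $\omega=e^{-\beta}$ we have $G=1-\omega+\omega e^y$, and the right side of Equation (3.4) is

$$\omega(1-\omega)\,e^yG^{L-3}\big[(1-\omega)(1+y)+\omega e^y(1-y)\big].$$

For $L=3$, the coefficient of $y^3/3!$ is $4\omega(1-\omega)(1-2\omega)$, which is negative in the stated range.

For general $L$, divide by $\omega(1-\omega)$ and let $\omega\to1$. The limit is $e^{(L-1)y}(1-y)$, whose coefficient of $y^L/L!$ is $-(L-1)^{L-1}<0$. □

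**Mirrored powers and the Potts model.** The second Griffiths inequality, for two pairs sharing a pixel, reads

$$P(x_j=x_i,\ x_o=x_i)\ \ge\ P(x_j=x_i)\,P(x_o=x_i).\tag{3.5}$$

It says that if $j$ agrees with $i$, then $o$ does not become less likely to agree with $i$.

**Claim 5.** *Let $h(A)=\beta\big((n-|A|)^\alpha-n^\alpha\big)$ with $\beta>0$ and $0<\alpha<1$. Every $h$-prior is a ferromagnetic many-body Potts model and satisfies Equation (3.5).*

*Proof.* On $[0,1]$ we have $1-(1-t)^\alpha=\sum_{k\ge1}a_kt^k$ with $a_k>0$. Moreover, $\sum_l(n_l/n)^k$ is the probability that $k$ independent uniform positions carry the same label. Hence $-\psi=\sum_BJ_B\mathbf 1[x\text{ is constant on }B]$ with $J_B\ge0$.

The rest is the standard random-cluster argument (Grimmett, 1994). Expanding $W$ shows that $x$ can be sampled in two steps. First, choose a collection $\mathcal E$ of the sets $B$ with weight $L^{k(\mathcal E)}\prod_{B\in\mathcal E}(e^{J_B}-1)$, where $k(\mathcal E)$ counts connected components. Then label the components independently and uniformly. The function $k$ is supermodular, so FKG applies to $\mathcal E$.

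Given $\mathcal E$, the events $x_j=x_i$ and $x_o=x_i$ are either independent or identical. Their conditional probabilities increase with $\mathcal E$, and Equation (3.5) follows. □

## 4 Repulsion from attractive potentials

### 4.1 Formulation

We call a nonnegative function of finitely many pixels *realizable* if, after normalization, it is a limit of marginals of $h$-priors. This follows the functional clones of Bulatov et al. (2013).

Realizability is preserved by summing out pixels and by nonzero limits. It is also preserved by nonzero products, since priors can be glued along their marked pixels. For a strictly positive function, the approximation is within any desired factor of the target.

**Claim 6.** *If $\rho_2>0$, then the Potts edge $\exp(J\mathbf 1[x_i=x_j])$ is realizable for every $J\ge0$.*

*Proof.* Some pair of positions in a superpixel has marginal proportional to $1-\rho+L\rho\,\mathbf 1[x_i=x_j]$ with $0<\rho<1$. Joining $k$ copies in series replaces $\rho$ by $\rho^k$, which gives arbitrarily small positive couplings. Couplings add in parallel, so a dense set of $J\ge0$ is attained. □

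### 4.2 Construction

We compare two observations: two pixels both have label 1, or they have labels 1 and 2. We pass each observation through a tree whose linear gain is exactly one, so that the quadratic term decides the outcome. Sly (2011) uses the sign of such a term in the reconstruction problem. In our setting, skewness makes the evidence for label 1 decay faster when it stands alone.

**Theorem 1.** *If $h$ is skewed, then some $h$-prior violates Equation (3.5).*

*Proof.* A *probe* is a model made of superpixels and Potts edges, with two source pixels $i,j$ and an output pixel $o$. For fixed source labels, its *signal* is the vector

$$z_l=L\,P(x_o=l\mid x_i,x_j)-1.$$

Put $\gamma=1/((n-1)\rho_2)$. Given a probe and an integer $d$, we build a new probe with the same sources and a new output $o'$. For each position $r$, repeat the following $d$ times.

1. Create a new pixel $y$ and $n-1$ copies of the old probe. All copies share the sources and are otherwise disjoint.
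2. Add a superpixel with $y$ in position $r$ and the outputs of the copies in the other positions.
3. Join $y$ to $o'$ by the Potts edge $1+\frac{L\gamma}{nd}\mathbf 1[x_y=x_{o'}]$.

Fix the source labels, and let $z$ be the old signal. Summing out the copies leaves a weight proportional to $m^r_l(z)$ on $x_y=l$. The new signal $\mathcal T_d(z)$ therefore satisfies

$$1+\mathcal T_d(z)_l\ \propto\ \prod_{r=1}^n\Big(1+\frac{\gamma}{nd}\,\frac{m_l^r(z)}{\overline{m^r}(z)}\Big)^d.$$

As $d\to\infty$, these maps converge uniformly on the simplex of signals to the continuous map $\mathcal T$ given by

$$1+\mathcal T(z)_l\ \propto\ \exp\Big(\frac\gamma n\sum_r\frac{m_l^r(z)}{\overline{m^r}(z)}\Big).$$

By Claim 2, the exponent is $z_l+\frac{(n-2)\rho_3}{2\rho_2}z_l^2+O(\|z\|^3)$, up to a term independent of $l$. Exponentiating and normalizing gives

$$\mathcal T(z)_l=z_l-c\,\big(z_l^2-\overline{z^2}\big)+O(\|z\|^3),\qquad c=-\frac{\rho_2+(n-2)\rho_3}{2\rho_2}>0.\tag{4.1}$$

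Start with the probe in which $o$ is joined to each source by a Potts edge of small positive coupling. For $k\in\{1,2\}$, consider the source labels $(x_i,x_j)=(1,k)$. By symmetry, the signal after $t$ applications of $\mathcal T$ equals some $s=s_t^{(k)}$ on the first $k$ labels and $-ks/(L-k)$ on the rest. Both initial values are positive and can be made arbitrarily small.

For such a signal $\overline{z^2}=ks^2/(L-k)$, so Equation (4.1) becomes

$$s\ \mapsto\ s-c_ks^2+O(s^3),\qquad c_k=c\,\frac{L-2k}{L-k}.\tag{4.2}$$

Here $c_1>0$ and $c_2<c_1$. Choose $s^*>0$ so that both maps are positive on $(0,s^*]$ and the first is strictly below the identity there. Take $s_0^{(1)}\le s^*$. Then $s_t^{(1)}$ decreases to zero.

Suppose that $s_t^{(2)}\le s_t^{(1)}$ for all $t$. By induction $s_t^{(2)}>0$, and so both sequences tend to zero. Equation (4.2) gives

$$\frac1{s_{t+1}^{(k)}}-\frac1{s_t^{(k)}}\to c_k,\qquad\text{hence}\qquad\frac1{t\,s_t^{(k)}}\to c_k.$$

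Our supposition then forces $c_2\ge c_1$, a contradiction.

Thus $s_t^{(2)}>s_t^{(1)}$ for some $t$. The same holds with $\mathcal T_d$ in place of $\mathcal T$ when $d$ is large. The resulting finite probe satisfies

$$P(x_o=x_i\mid x_j\ne x_i)>P(x_o=x_i\mid x_j=x_i),$$

which is a strict violation of Equation (3.5). By Claim 6, its marginal on $i,j,o$ is realizable, so some $h$-prior also violates the inequality. □

## 5 Marginal inference

In Section 5.1, we amplify the repulsion of Theorem 1 and describe what it can express. In Section 5.2, we derive the hardness of inference. Throughout, $h$ is skewed.

### 5.1 Switches and links

A *switch* with hub $0$, ports $1,\dots,m$ and activity $\theta>0$ is the function

$$S_\theta(x_0,\dots,x_m)=L^{-m}+\theta\,\mathbf 1[x_0=\dots=x_m].$$

We view it as a sum over a hidden state $\sigma\in\{0,1\}$ of weight $\theta^\sigma$. In state 0 the ports are independent and uniform. In state 1 they copy the hub.

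**Claim 7.** *Every switch is realizable.*

Simulating such a factor through the first-order transition of the Potts model is due to Goldberg & Jerrum (2012). We give a short proof of the qualitative form we need in Appendix A.1.

Fix a prior from Theorem 1 and put $R=L^3P(x_i,x_j,x_o)$. For $\sigma,\tau\in\{0,1\}$, let $K_{\sigma\tau}=\mathbb E\,R(l,Y,Y')$ with $Y,Y'$ independent. Here $Y=l$ if $\sigma=1$ and $Y$ is uniform otherwise, and $Y'$ depends on $\tau$ in the same way. For every $l$,

$$K_{00}=1,\quad K_{10}=LP(x_j=x_i),\quad K_{01}=LP(x_o=x_i),\quad K_{11}=L^2P(x_j=x_o=x_i).$$

Put $Q=K_{10}K_{01}$ and $\lambda=Q/K_{11}$. Theorem 1 says that $\lambda>1$.

A *link* of strength $M$ between two switches consists of $2M$ copies of $R$. Of these, $M$ act on the first hub, a port of the first switch and a port of the second. The other $M$ have the roles of the switches exchanged. Each of these ports is used by just one copy.

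Suppose the hubs have the same label and the states are $\sigma,\tau$. Summing out the ports of the link gives

$$(K_{\sigma\tau}K_{\tau\sigma})^M=Q^{M(\sigma+\tau)}\lambda^{-2M\sigma\tau}.\tag{5.1}$$

The first factor can be absorbed into the activities. The second penalizes turning both switches on.

**Theorem 2.** *Let $h$ be skewed, and let $\nu$ be any distribution on subsets of $\{1,\dots,k\}$. Draw $B\sim\nu$ and a uniform label $x_0$. Give the pixels in $B$ the label $x_0$, and label the others independently and uniformly. The law of $(x_0,\dots,x_k)$ is a limit of marginals of $h$-priors.*

*Proof.* Let the support of $\nu$ have size $D$. For each $B$ in it, create a switch with hub $0$ and activity $\nu(B)\lambda^MQ^{-M(D-1)}$. Its ports are the pixels of $B$, together with the ports needed to link it to every other switch with strength $M$.

By Equation (5.1), the marginal on $x_0,\dots,x_k$ is proportional to

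$$\sum_\sigma\lambda^{-M(|\sigma|-1)^2}\prod_{B:\,\sigma_B=1}\Big(\nu(B)\,L^{|B|}\,\mathbf 1[x_i=x_0\text{ for all }i\in B]\Big),$$

where $|\sigma|$ counts the switches in state 1. As $M\to\infty$, only the terms with $|\sigma|=1$ survive. Their sum is proportional to the required law. □

### 5.2 Hardness of approximation

Linked switches can encode independent sets, which leads to our main result. The potential and the number of labels are fixed, so the input is only the list of superpixels. The proof is in Appendix A.2.

**Theorem 3.** *Let $L\ge3$ and let $h$ be skewed.*

*(a) There are $\Delta$ and $\epsilon>0$ such that it is NP-hard to approximate $\log Z$ within additive error $\epsilon N$ on $h$-priors of degree at most $\Delta$.*

*(b) For every $\delta>0$, there is $\Delta_\delta$ with the following property. Unless P = NP, no polynomial-time algorithm distinguishes*

$$P(x_i=x_j)\le\frac1L+\delta\qquad\text{from}\qquad P(x_i=x_j)\ge1-\delta$$

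*on $h$-priors of degree at most $\Delta_\delta$.*

Part (a) is optimal up to the value of $\epsilon$, because Claim 1 places $\log Z$ in a known interval of length $N\log L$. The same claim shows that the endpoints $1/L$ and $1$ in part (b) are the extreme possible values.

## 6 Conclusion

With three or more labels, a consistency prior can be NP-hard without any data. This holds at some order for every nondecreasing, nonlinear concave cardinality function, however weak its coupling. The hardness comes entirely from summing over labelings, since the MAP problem is trivial and its relaxation is tight. The energies $\sum_ln_l^\alpha$ and $\sum_l(n-n_l)^\alpha$ coincide for two labels, but for more labels only the second always satisfies Equation (3.5).

**Future work.** Our degree bounds are not explicit, and our superpixels need not be contiguous image regions. We have shown only that skewness is sufficient. Section 5 uses it solely through $\rho_2>0$ and one violation of Equation (3.5), so other violations would extend the results. For three labels, we do not know whether orders three and four are NP-hard. Order two is the ferromagnetic Potts model, which our method does not address.

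## A Appendix

### A.1 Proof of Claim 7

Let $u$ be the uniform distribution on $\mathcal L$, let $H$ be the entropy, and put $\Phi_b(p)=H(p)+\frac b2\|p\|_2^2$. We use the following result of Ellis & Wang (1990), as stated by Costeniuc et al. (2005, Theorem 3.1).

**Lemma 1.** *Let $b_c=\frac{2(L-1)}{L-2}\log(L-1)$. For $0<b<b_c$, the only maximizer of $\Phi_b$ on the simplex is $u$. For $b>b_c$, the maximizers are the $L$ points $(1-w)u+we_l$, where $w=w(b)\ge w_c=\frac{L-2}{L-1}$. At $b=b_c$, they are $u$ and the $L$ points with $w=w_c$.*

*Proof of Claim 7.* Take $D$ hidden pixels and join each pair by a Potts edge of coupling $b/D$. Join each hidden pixel to each of $0,\dots,m$ with coupling $J/D$, where $J>0$. Summing out the hidden pixels gives a function proportional to

$$\mathbb E\exp\Big(J\sum_{i=0}^mp_{x_i}\Big).\tag{A.1}$$

Here $p$ is the vector of label frequencies in the hidden clique taken alone. By Stirling's formula, its law is proportional to $\exp(D\Phi_b(p)+O(\log D))$, uniformly in $p$ and $b$.

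Fix a small ball around $u$ that stays away from all the other maximizers in Lemma 1. The probability that $p$ lies outside the ball is continuous in $b$. As $D\to\infty$, it tends to 0 for $b<b_c$ and to 1 for $b>b_c$. Hence, for any $\pi\in(0,1)$, we can choose $b_D\to b_c$ so that this probability equals $\pi$ for all large $D$.

Since $\Phi_{b_D}\to\Phi_{b_c}$ uniformly, $p$ concentrates on the maximizers of $\Phi_{b_c}$. Its limiting law gives mass $1-\pi$ to $u$ and, by symmetry, mass $\pi/L$ to each other maximizer. For a suitable $\pi$ depending on $J$, the limit of Equation (A.1) is thus proportional to

$$L^{-m}+\theta\sum_{l\in\mathcal L}\exp\big(-Jw_c\,|\{i:x_i\ne l\}|\big).$$

This function is realizable by Claim 6, and it tends to $S_\theta$ as $J\to\infty$. □

### A.2 Proof of Theorem 3

There is $\zeta>0$ such that it is NP-hard to approximate the independence number $\operatorname{ind}(\Gamma)$ of a cubic graph $\Gamma=(U,E)$ within additive error $\zeta|U|$ (Alimonti & Kann, 2000). As in Sly (2010), our reduction represents each vertex by the phase of a gadget. All gadgets and real constants below are independent of the input, so they can be built into the reduction to sufficient precision.

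*Proof of part (a).* Fix $M$ and put $\Lambda=\lambda^{2M}$. For each vertex, create a switch with its own hub, $6M$ ports and activity $\Lambda Q^{-3M}$. For each edge, link the two switches with strength $M$.

Also join the two hubs by a Potts edge with value 1 on agreement and $\kappa>0$ on disagreement. Choose $\kappa$ so small that, for each pair of switch states, the link and the Potts edge together contribute the most when the hubs agree. This is possible because the value in Equation (5.1) is positive.

Let $Z^*$ be the resulting partition function. After summing out the ports, it has $(2L)^{|U|}$ terms, indexed by the hub labels and the set $B$ of switches in state 1. Let $e(B)$ count the edges inside $B$. By Equation (5.1), each term is at most $\Lambda^{|B|-e(B)}$, with equality when all hubs agree.

Deleting one endpoint of each edge inside $B$ shows that $\max_B(|B|-e(B))=\operatorname{ind}(\Gamma)$. Hence

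$$\Lambda^{\operatorname{ind}(\Gamma)}\le Z^*\le(2L)^{|U|}\Lambda^{\operatorname{ind}(\Gamma)}.$$

Now replace each copy of $R$ by the prior that defines it. Replace each switch and each Potts edge by a fixed $h$-prior that represents it within a factor 2, up to a constant multiple. Claims 6 and 7 allow this because both functions are strictly positive.

We obtain an $h$-prior of bounded degree with $N\le C_M|U|$ pixels. There are $\frac52|U|$ inexact replacements, so for some constant $c_M$,

$$\big|\log Z-c_M|U|-\operatorname{ind}(\Gamma)\log\Lambda\big|\le|U|\log(12L).$$

Choose $M$ so that $\log(12L)\le\frac\zeta3\log\Lambda$. Then choose $\epsilon$ so that $\epsilon C_M\le\frac\zeta3\log\Lambda$. An estimate of $\log Z$ within $\epsilon N$ now gives $\operatorname{ind}(\Gamma)$ within $\frac23\zeta|U|$, leaving room for rounding the constants. □

*Proof of part (b).* We may assume $\delta<1/4$. Suppose a distinguishing algorithm exists. We use it to solve the problem in part (a). All our queries have degree bounded in terms of $h,L,\delta$, and this bound defines $\Delta_\delta$.

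In the first step, we estimate $q=P(x_i=x_j)$ in a prior of bounded degree. Put $\eta=\epsilon/8$ and fix a threshold $\tau>0$. Take $M$ copies of the prior, glued at $i$. Add a switch with hub $i$ and activity $(L\tau)^{-M}$, whose ports are the copies of $j$ and a new pixel $o$.

The odds of state 1 against state 0 are $(q/\tau)^M$. In the new model, therefore,

$$P(x_o=x_i)=\frac{1/L+(q/\tau)^M}{1+(q/\tau)^M}.$$

Choose $M$ large in terms of $\eta$ and $\delta$, and replace the switch by a sufficiently accurate fixed $h$-prior. The algorithm must then answer "high" if $q\ge e^\eta\tau$ and "low" if $q\le e^{-\eta}\tau$.

Run this test for $\tau=e^\eta,1,e^{-\eta},\dots$ until $\tau\le e^{-\eta}/L$. Since $1/L\le q\le1$, the first answer is low and the last is high. The first threshold answered high is within a factor $e^{2\eta}$ of $q$.

In the second step, we telescope as in Jerrum et al. (1986). Take a prior from part (a), with pixels $1,\dots,N$. Parallel superpixels implement exactly, up to a constant multiple, a Potts edge with values 1 and $\kappa$ for some $\kappa\le\epsilon/(4L)$. Define

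$$Z_t=\sum_xW(x)\prod_{s=1}^t\kappa^{\mathbf 1[x_s\ne x_{s+1}]},\qquad 0\le t\le N-1.$$

Then $Z_0=Z$ and $Z_t/Z_{t-1}=\kappa+(1-\kappa)q_t$, where $q_t$ is an agreement probability in an $h$-prior of bounded degree. The first step estimates each ratio within a factor $e^{2\eta}$.

Let $W_0$ be the known weight of a constant labeling. By Claim 1,

$$W_0\le Z_{N-1}\le LW_0\big(1+(L-1)\kappa\big)^{N-1}\le LW_0\,e^{\epsilon N/4}.$$

We thus obtain $\log Z$ within $\epsilon N/2+\log L$. This is less than $\epsilon N$ except on instances of bounded size, which can be solved directly. Part (a) gives P = NP. □

### A.3 Details of the square-root example

Let $L=3$, $n=9$ and $g(k)=\sqrt k$. The proof of Claim 3 gives $\rho_2>0$. Put $d_l=n_l-3$, so that $\sum_r\xi_{X_r}=3d_1$. Using $\xi_l^2=\xi_l+2$, we find

$$\mathbb E(3d_1)^2=18+144\rho_2,\qquad\mathbb E(3d_1)^3=18+432\rho_2+1008\rho_3.$$

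Averaging over the labels gives

$$48(\rho_2+7\rho_3)=\mathbb E\,Y,\qquad Y=9d_1d_2d_3-2\sum_ld_l^2+6.$$

| Label counts | Labelings | $Y$ | Labelings $\times\,Y/144$ | $e^{5-\psi}$ |
|---|---|---|---|---|
| 9, 0, 0 | 3 | 384 | 8 | 7.39 |
| 8, 1, 0 | 54 | 200 | 75 | 3.23 |
| 7, 2, 0 | 216 | 62 | 93 | 2.56 |
| 7, 1, 1 | 216 | 102 | 153 | 1.43 |
| 6, 3, 0 | 504 | −30 | −105 | 2.27 |
| 6, 2, 1 | 1512 | 32 | 336 | 1.15 |
| 5, 4, 0 | 756 | −76 | −399 | 2.15 |
| 5, 3, 1 | 3024 | −10 | −210 | 1.03 |
| 5, 2, 2 | 2268 | 12 | 189 | 0.94 |
| 4, 4, 1 | 1890 | −24 | −315 | 1.00 |
| 4, 3, 2 | 7560 | 2 | 105 | 0.86 |
| 3, 3, 3 | 1680 | 6 | 70 | 0.82 |

Table A.1: All $3^9$ labelings, grouped by label counts. The last column is accurate to within $0.01$.

The inner product of the last two columns is $-157.5$, and the rounding error is below $21$. Hence $\mathbb E\,Y<0$, and the potential is skewed.
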